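# The Quantum Space Complexity of Property Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Chen, Pires, Pitassi and Servedio recently determined how much memory is needed to test five basic properties of Boolean functions when time is unlimited. We ask what happens if the queries stay classical but the memory is quantum, and we answer this for all five properties.

Linearity needs $\Theta(n)$ bits and symmetry needs $\Theta(\log n)$ bits, yet each can be tested with two qubits. For $k$-juntas, $\Theta(k\log n)$ bits become $\Theta(\log k)$ qubits. In contrast, monotonicity still takes $\tilde\Theta(\sqrt n)$ qubits and linear threshold functions still take $\Theta(\log n)$. Our space lower bounds hold for testers with any positive advantage over guessing, and they rest on a Bernstein-type inequality for polynomials of random signed sums. We also show that the saving for linearity costs doubly exponentially many queries, which are both necessary and sufficient.

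## 1 Introduction

A property tester queries a function $f:\{0,1\}^n\to\{0,1\}$ and must tell functions with a given property from functions far from it. Canonne, Chen, Pires, Pitassi and Servedio [CCP+26] proposed charging a tester only for the memory that it carries from one query to the next. Their testers are finite Markov chains that may run forever. All of their lower bounds use one fact: a small multiplicative change in the transition probabilities has little effect on a small chain, however long it runs.

This fact has no quantum counterpart [AD11]. Their bounds could therefore reflect the properties being tested, or only the classical nature of the memory. This leads to our question:

> *How many qubits must a tester keep between classical queries?*

### 1.1 Some motivating examples and questions

- The linearity test of [BLR93] remembers an $n$-bit point, and [CCP+26] shows that $\Omega(n)$ bits are unavoidable. A few qubits reveal almost nothing about an earlier query. Can they still detect a relation among the values at $x$, $y$ and $x\oplus y$?
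- The space-optimal classical junta tester stores the names of $k$ variables. Can a tester count the relevant variables without having room to name one of them?
- The classical lower bounds for symmetry and monotonicity are two instances of a single theorem. Do these properties also behave alike with quantum memory?

### 1.2 Our testing framework

We change one thing in the model of [CCP+26]: the $D$ memory states become a $D$-dimensional quantum system, which counts as $\lceil\log D\rceil$ qubits. Each query is a classical string and each answer is a classical bit. As in the classical model, the tester is nonuniform, has no clock, may use exact real parameters, and is judged by its long-run average acceptance probability. Section 4 has the definitions.

### 1.3 Main results

**Main Theorem.** For every sufficiently small constant distance parameter $\varepsilon$, the number of qubits needed to test each of the five properties is as given in Table 1.

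| Property | Bits [CCP+26] | Qubits |
|---|---|---|
| Linearity | $\Theta(n)$ | at most $2$ (Theorem 10) |
| Symmetry | $\Theta(\log n)$ | at most $2$ (Corollary 12) |
| $k$-Juntas | $\Theta(k\log n)$ | $\Theta(\log k)$ (Corollary 12, Theorem 23) |
| Linear threshold functions | $\Theta(\log n)$ | $\Theta(\log n)$ (Theorem 24) |
| Monotonicity | $\tilde\Theta(\sqrt n)$ | $\tilde\Theta(\sqrt n)$ (Theorem 22) |

Table 1: Memory needed for testing. The junta row assumes $2\le k\le n^{0.99}$ for bits and $2\le k\le n/2$ for qubits. The upper bounds in the last two rows are the classical testers of [CCP+26, Sections 5.1 and 5.5].

Linearity thus moves from the hardest of the five properties to one of the easiest. Our testers use only uniformly random examples, and they distinguish the property from *every* function outside it, with arbitrarily small error. Our lower bounds apply even if the tester is correct with probability barely above $1/2$. For monotonicity and threshold functions, they therefore extend the bounds of [CCP+26] both to quantum memory and to unbounded error.

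We prove two further results.

- **The cost in queries.** The two-qubit linearity tester can be stopped after $2^{O(2^n)}$ queries. Every linearity tester with at most $n/1000$ qubits needs $2^{2^{\Omega(n)}}$ queries (Theorem 25). With $O(n)$ bits, constantly many queries suffice [BLR93].
- **A characterization.** For every property, the optimal number of qubits is, up to a factor of two and an additive constant, the logarithm of the size of the smallest linear system that depends affinely on $f$ and whose solution tests the property (Theorem 13).

### 1.4 Discussion and future work

Our testers need noiseless operations of enormous precision, and Theorem 25 shows that the linearity tester is inherently slow. Their significance is that they separate two kinds of classical lower bound. The bounds for linearity, symmetry and juntas depend on the limited precision of a Markov chain. Those for monotonicity and threshold functions survive unlimited precision.

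We do not know whether one qubit suffices for linearity. We also do not know the quantum space complexity of testing quadratic polynomials over $\mathbb F_2$, to which neither of our techniques seems to apply. For monotonicity, a polylogarithmic gap remains.

### 1.5 Related work

Apart from [CCP+26], the closest work is by Aaronson and Drucker [AD11]. They used a qubit as an analog counter to distinguish arbitrarily close coin biases, which is impossible with constant classical memory [HC70]. Our symmetry tester is a short step from their idea. Linearity and juntas require a nonlinear condition on several statistics at once. Our Lemma 8 is a multivariate form of their observation, based on [AW09], that acceptance probabilities are rational functions of low degree.

Several other ideas in our upper bounds have precedents. Ambainis and Watrous [AW02] stored exact fingerprints in amplitudes to recognize palindromes. Small random rotations are used to simulate an average Hamiltonian in [Cam19] and in the oracle sketching of [ZZN+26]. A sketched oracle for $f$ acts on $n$ qubits, however, which would give no saving here. Theorem 13 is in the spirit of known links between quantum space and linear algebra [Wat03, FL18].

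Quantum memory lower bounds for parity learning [LRZ23, HMVW26] assume a bound on the number of samples, whereas our space bounds do not. Quantum property testing [BFNR08, CNS24], including testing with limited quantum memory [AS26], counts quantum queries or copies of quantum states. We know of no earlier bounds for quantum memory in the model of [CCP+26]. We have not seen the companion manuscript announced there.

### 1.6 AI methodology

This paper was written by an AI system. The proofs have not been refereed or machine-checked.

## 2 Technical Overview

### 2.1 Upper bounds

Put $\chi=(-1)^f$ and fix generic weights $\mu(x)$. The two numbers

$$A=\sum_x\mu(x)\chi(x),\qquad C=\sum_{x,y}\mu(x)\mu(y)\chi(x\oplus y)$$

are affine in the truth table of $f$, and $f$ is linear exactly when $C=A^2$. Equivalently, the matrix $\begin{pmatrix}1&A\\A&C\end{pmatrix}$ has eigenvalue zero.

By applying a tiny rotation for each example, the tester makes this matrix the Hamiltonian of two levels of its memory. It couples them weakly to a third level of energy zero, labeled "reject". Population leaves that level at a significant rate only at resonance, that is, when the matrix has eigenvalue zero. A fourth level, labeled "accept", collects what leaves. The same method tests any condition that bounds the rank of a symmetric matrix affine in $f$, which covers symmetry and juntas.

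### 2.2 Lower bounds

The block-system theorem of [CCP+26] applies to symmetry, so it is false for quantum testers. All that we can use is that a $D$-dimensional tester computes the sign of a polynomial $P$ of degree $D^2$ in $D^4$ linear statistics of $f$. The coefficients are arbitrary reals, so closeness of the statistics of two functions proves nothing by itself.

Monotone functions, juntas and threshold functions share a feature that we can exploit. For a random small set $R$ of blocks of inputs, many functions in the class can be relabeled freely on $R$ while staying in the class. Relabeling at random adds a random signed sum of vectors to the statistics. We prove that, under the distribution of this sum, *every* low-degree polynomial changes slowly in the directions of almost all other blocks.

We then find a modification that destroys the property, but whose net effect on the statistics is a short combination of these directions. The polynomial $P$ cannot change sign under this modification for all labelings of $R$, so the tester errs.

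## 3 Preliminaries

We write $N=2^n$ and $[m]=\{1,\dots,m\}$, and $\log$ is to base two. The distance between two functions is the fraction of inputs on which they differ. A function is *$\varepsilon$-far* from a nonempty property $\mathcal P$ if its distance from every member is at least $\varepsilon$.

A function is *linear* if it is a parity of some of its variables, *symmetric* if it depends only on Hamming weight, and a *$k$-junta* if it has at most $k$ relevant variables. It is *monotone* if it is nondecreasing in each variable, and a *linear threshold function* (LTF) if it is the indicator of a halfspace.

**Definition 1.** A *pencil* of size $s$ is a real $s\times s$ matrix $M_f$ whose entries are affine functions of the values $f(x)$.

We use four published facts.

**Fact 2** ([Hau95]). If a family of subsets of a finite set $Y$ has VC dimension at most $v$, and any two members differ in at least $\alpha|Y|$ elements, then it has at most $e(v+1)(2e/\alpha)^v$ members.

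**Fact 3** ([Odl88]). Draw $r\le\nu/2$ independent uniform vectors from $\{\pm1\}^\nu$. With probability $1-o(1)$ as $\nu\to\infty$, their real span contains no points of $\{\pm1\}^\nu$ other than these vectors and their negatives.

**Fact 4** (Talagrand partitions, [CCP+26, Section 6.3]). There is a constant $\beta_0>0$ such that, for large $\nu$, there are $M=2^{\lfloor\sqrt\nu\rfloor}$ monotone conjunctions on $\{0,1\}^\nu$ with the following property. Let $U_i$ be the set of points satisfying the $i$-th conjunction and no other. Then each $U_i$ has density at most $1/M$, and their total density is at least $\beta_0$.

**Fact 5** ([Lin76]). Let $G$ be Hermitian, let $V_1,V_2,\dots$ be finitely many matrices, and let

$$\mathcal L(\rho)=-i(G\rho-\rho G)+\sum_j\Big(V_j\rho V_j^\dagger-\tfrac12V_j^\dagger V_j\rho-\tfrac12\rho V_j^\dagger V_j\Big).$$

Then $e^{\eta\mathcal L}$ is a quantum channel for every $\eta\ge0$.

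## 4 The Quantum Bounded-Memory Model

### 4.1 Testers with quantum memory

**Definition 6.** A *$D$-dimensional tester* consists of an initial density matrix $\rho_0$ on $\mathbb C^D$, an acceptance operator $0\preceq E\preceq I$, and completely positive maps $\Phi_{x,b}$ for $x\in\{0,1\}^n$ and $b\in\{0,1\}$. For each state $\rho$, we require that $\operatorname{tr}\Phi_{x,0}(\rho)=\operatorname{tr}\Phi_{x,1}(\rho)$ and that these numbers sum to one over $x$. They are the query probabilities.

On input $f$, one step applies the channel $\Phi_f=\sum_x\Phi_{x,f(x)}$. Classical testers are the special case in which each map reads and writes only diagonal entries. Define

$$p_t(f)=\operatorname{tr}(E\,\Phi_f^t\rho_0),\qquad \widehat p(f)=\lim_{T\to\infty}\frac1T\sum_{t<T}p_t(f).$$

An *$(\varepsilon,\delta)$-tester* for $\mathcal P$ has $\widehat p\ge1-\delta$ on $\mathcal P$ and $\widehat p\le\delta$ on $\varepsilon$-far functions. It *decides* $\mathcal P$ with error $\delta$ if this holds with $\varepsilon=1/N$. A *weak $\varepsilon$-tester* need only have $\widehat p>1/2$ and $\widehat p<1/2$ in the two cases.

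If we stop with probability $\lambda$ before each step, the final state and acceptance probability are

$$\rho_f^\lambda=\lambda\big(I-(1-\lambda)\Phi_f\big)^{-1}\rho_0,\qquad p^\lambda(f)=\operatorname{tr}(E\rho_f^\lambda).\tag{1}$$

The powers of $\Phi_f$ are bounded. Its Jordan form therefore shows that $\widehat p(f)$ exists and equals $\lim_{\lambda\to0}p^\lambda(f)$.

**Definition 7.** A tester *$\varepsilon$-tests $\mathcal P$ with $T$ queries* if there is a random time $\mathbf t$, independent of $f$ and of the run, such that $\mathbb E\,\mathbf t\le T$ and $\mathbb E\,p_{\mathbf t}(f)$ is at least $0.6$ on $\mathcal P$ and at most $0.4$ on $\varepsilon$-far functions.

A tester with error $1/3$ that halts in absorbing states after $T$ expected steps meets this definition with $20T$ queries, by Markov's inequality. Conversely, two extra basis states let a tester carry out the stopping rule in (1) by itself.

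### 4.2 A polynomial representation for lower bounds

Fix an orthonormal basis of the Hermitian matrices. Each $\Phi_{x,b}$ then becomes a real $D^2\times D^2$ matrix. Let

$$Lf=\sum_xf(x)(\Phi_{x,1}-\Phi_{x,0})\in\mathbb R^{D^4},$$

so that $\Phi_f=\Phi_{\mathbf 0}+Lf$, where $\mathbf 0$ is the zero function.

**Lemma 8.** For every $D$-dimensional weak $\varepsilon$-tester for $\mathcal P$, there is a real polynomial $P$ of degree at most $D^2$ such that $P(Lf)>0$ for $f\in\mathcal P$ and $P(Lf)<0$ for $\varepsilon$-far $f$.

*Proof.* There are finitely many inputs, so for some $\lambda>0$ the strict inequalities defining a weak tester hold with $p^\lambda$ in place of $\widehat p$. The determinant of $I-z\Phi_f$ is nonzero for $0\le z<1$ and equals one at $z=0$, so it is positive on this interval. Multiply $p^\lambda(f)-1/2$ by $\det(I-(1-\lambda)\Phi_f)$ and apply Cramer's rule to (1). □

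## 5 Upper Bounds

### 5.1 A tester based on resonance

**Lemma 9.** Let $H_f$ be a symmetric pencil of size $s$, let $v\in\mathbb R^s$, and let $\kappa,\delta>0$. Put

$$\omega(f)=v^{\mathsf T}(H_f^2+\kappa^2I)^{-1}v.$$

Let $\Lambda\ge2$ be an upper bound on $N$, $s$, $\|v\|$, $\kappa$, $1/\kappa$, $1/\delta$ and all $\|H_f\|$. There are an $(s+2)$-dimensional tester with uniformly random queries and a number $\lambda_0=\Lambda^{-O(1)}$ such that

$$\Big|p^\lambda(f)-\frac{\omega(f)}{1+\omega(f)}\Big|\le\delta\qquad\text{for all } f\text{ and all }0<\lambda\le\lambda_0.$$

The same bound consequently holds for $\widehat p(f)$.

*Proof.* In this proof, $O^*(\cdot)$ hides fixed polynomials in $\Lambda$. Write $H_f=H^0+\sum_xf(x)H^x$ and set $H_{x,b}=H^0+NbH^x$. Then $H_f=\mathbb E_x H_{x,f(x)}$ and $\|H_{x,b}\|=O^*(1)$.

The memory is $\mathbb C|\mathrm{rej}\rangle\oplus\mathbb C^s\oplus\mathbb C|\mathrm{acc}\rangle$, with any initial state and $E=|\mathrm{acc}\rangle\langle\mathrm{acc}|$. Let $\zeta=\Lambda^{-C}$ for a large absolute constant $C$. Let $\mathcal L_{x,b}$ be the map of Fact 5 with

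$$G=H_{x,b}+\zeta\big(|v\rangle\langle\mathrm{rej}|+|\mathrm{rej}\rangle\langle v|\big),$$

$$V_j=\sqrt{2\kappa}\,|\mathrm{acc}\rangle\langle j|\quad(j\in[s]),\qquad V_{s+1}=\sqrt{2\kappa}\,\zeta\,|\mathrm{rej}\rangle\langle\mathrm{acc}|.$$

The tester is given by $\Phi_{x,b}=N^{-1}\exp(\zeta^4\mathcal L_{x,b})$. Thus $\Phi_f=I+\zeta^4\mathcal L_f+O^*(\zeta^8)$, where $\mathcal L_f$ is defined with $H_f$ in place of $H_{x,b}$.

Let $\lambda\le\lambda_0:=\zeta^8$ and $\rho=\rho_f^\lambda$. By (1), $\Phi_f\rho-\rho=\lambda(\Phi_f\rho-\rho_0)$. Hence $\mathcal L_f\rho=O^*(\zeta^4)$.

Let $\rho_{\rm rej}$ and $\rho_{\rm acc}$ be the diagonal entries of $\rho$ at the two named levels. Let $\Pi$ project onto $\mathbb C^s$, and put $B=\Pi\rho\Pi$ and $c=\Pi\rho|\mathrm{rej}\rangle$. The $(\mathrm{acc},\mathrm{acc})$, $(\Pi,\mathrm{rej})$ and $(\mathrm{rej},\mathrm{rej})$ blocks of $\mathcal L_f\rho$ give

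$$2\kappa\operatorname{tr}B-2\kappa\zeta^2\rho_{\rm acc}=O^*(\zeta^4),\tag{2}$$

$$-i(H_f-i\kappa I)c-i\zeta(\rho_{\rm rej}v-Bv)=O^*(\zeta^4),\tag{3}$$

$$2\zeta\operatorname{Im}(v^{\mathsf T}c)+2\kappa\zeta^2\rho_{\rm acc}=O^*(\zeta^4).\tag{4}$$

Since $B\succeq0$, (2) gives $\|B\|\le\operatorname{tr}B=O^*(\zeta^2)$. Then (3) gives

$$c=-\zeta\rho_{\rm rej}(H_f-i\kappa I)^{-1}v+O^*(\zeta^3).$$

We have $\operatorname{Im}\big(v^{\mathsf T}(H_f-i\kappa I)^{-1}v\big)=\kappa\,\omega(f)$, so (4) becomes $\rho_{\rm acc}=\omega(f)\rho_{\rm rej}+O^*(\zeta^2)$. Finally, $\rho_{\rm rej}+\rho_{\rm acc}=1-O^*(\zeta^2)$. Therefore $\rho_{\rm acc}=\omega(f)/(1+\omega(f))+O^*(\zeta^2)$, and the error is at most $\delta$ when $C$ is large. □

### 5.2 Space upper bound for linearity

**Theorem 10.** For every constant $\delta>0$, a two-qubit tester decides linearity with error $\delta$. It has the same guarantee when stopped after an expected $2^{O(N)}$ queries.

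*Proof.* Define $A$ and $C$ as in Section 2.1, and let $H_f=\begin{pmatrix}1&A\\A&C\end{pmatrix}$. Then

$$\det H_f=\sum_{x,y}\mu(x)\mu(y)\big(\chi(x\oplus y)-\chi(x)\chi(y)\big).$$

This quadratic form in $\mu$ has a symmetric coefficient matrix, which is zero exactly when $f$ is linear. Choose each $\mu(x)$ independently and uniformly from $[2^{N+2}]$. By the Schwartz–Zippel lemma, a given nonlinear $f$ has $\det H_f=0$ with probability at most $2^{-N-1}$. By a union bound, we can fix $\mu$ so that $H_f$ is singular only for linear $f$.

The matrices $H_f$ are integral and have norm at most some $h=2^{O(N)}$. Take $\kappa=\delta/(2+2h^2)$ and $v=\sqrt\kappa\,(0,1)^{\mathsf T}$.

- If $f$ is linear, then $(-A,1)^{\mathsf T}\in\ker H_f$, so $\omega(f)\ge1/(\kappa(1+A^2))\ge2/\delta$.
- Otherwise $|\det H_f|\ge1$. Both eigenvalues then have magnitude at least $1/h$, so $\omega(f)\le\kappa h^2\le\delta/2$.

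Apply Lemma 9 with accuracy $\delta/2$ and $\Lambda=2^{O(N)}$. The dimension is four. □

### 5.3 Space upper bounds for symmetry and $k$-juntas

**Theorem 11.** Suppose that $\mathcal P=\{f:\operatorname{rank}M_f\le s\}$ for a symmetric pencil $M_f$ of any size. For every $\delta>0$, a tester of dimension $s+3$ decides $\mathcal P$ with error $\delta$.

*Proof.* Let $Z$ be a real matrix with $s+1$ columns, and put $H_f=Z^{\mathsf T}M_fZ$. If $f\in\mathcal P$, then $H_f$ is singular. Otherwise $\det H_f$ is a nonzero polynomial in $Z$, as we see by taking the columns to be orthonormal eigenvectors of $M_f$ with nonzero eigenvalues. Fix $Z$ at which none of these finitely many polynomials vanishes.

Next fix $v_0$ that is not orthogonal to $\ker H_f$ for any $f\in\mathcal P$, and let $v=\sqrt\kappa\,v_0$. As $\kappa\to0$, the quantity $\omega(f)$ tends to infinity on $\mathcal P$ and to zero elsewhere. Apply Lemma 9 with small $\kappa$. □

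**Corollary 12.** For all $n$ and $\delta>0$, symmetry can be decided with error $\delta$ in dimension $3$, and being a $k$-junta can be decided with error $\delta$ in dimension $k+3$.

*Proof.* For symmetry, take $s=0$ and the diagonal pencil with an entry $f(x)-f(y)$ for each pair $x,y$ of equal weight.

For juntas, let $a_i(f)=\sum_x\mu(x)(f(x)-f(x^{\oplus i}))$, where $x^{\oplus i}$ is $x$ with bit $i$ flipped. This is a nonzero linear form in $\mu$ exactly when variable $i$ is relevant to $f$. Fix $\mu$ at which none of these finitely many nonzero forms vanishes. The rank of $\operatorname{diag}(a_1(f),\dots,a_n(f))$ is then the number of relevant variables. □

### 5.4 A characterization of quantum space

Let $\ell_\varepsilon(\mathcal P)$ be the least size of a pencil $M_f$, invertible for every Boolean $f$, for which there are fixed vectors $\alpha,\beta$ with

$$|\alpha^{\mathsf T}M_f^{-1}\beta|\ge2\ \text{ for }f\in\mathcal P,\qquad|\alpha^{\mathsf T}M_f^{-1}\beta|\le\tfrac12\ \text{ for $\varepsilon$-far }f.$$

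**Theorem 13.** The least dimension $D$ of an $(\varepsilon,1/3)$-tester for $\mathcal P$ satisfies

$$\sqrt{\ell_\varepsilon(\mathcal P)/3}\le D\le2\ell_\varepsilon(\mathcal P)+2.$$

*Proof.* Given $M_f,\alpha,\beta$, put $S=\alpha\alpha^{\mathsf T}/\|\alpha\|+\theta I$ and $G_f=M_fS^{-1}$, where $\theta>0$. Apply Lemma 9 to $H_f=\begin{pmatrix}0&G_f\\G_f^{\mathsf T}&0\end{pmatrix}$ and $v=(\beta,0)$. As $\kappa\to0$, $\omega(f)$ tends to $\|SM_f^{-1}\beta\|^2$. As $\theta\to0$, this tends to $(\alpha^{\mathsf T}M_f^{-1}\beta)^2$. The error can therefore be made smaller than any constant above $1/5$.

Conversely, given a tester, choose $\lambda$ so that $p^\lambda$ has error at most $0.35$. By (1), $p^\lambda(f)=\alpha^{\mathsf T}M_f^{-1}\beta$ for a pencil of size $D^2$. Form the $3\times3$ block matrix with $M_f$ on the diagonal and $-\beta\alpha^{\mathsf T}$ just above it. The top right block $X$ of its inverse satisfies $\alpha^{\mathsf T}X\beta=p^\lambda(f)^3$. It remains to note that $8(0.65)^3>2$ and $8(0.35)^3<1/2$. □

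## 6 Lower Bounds

### 6.1 A Bernstein inequality for signed sums

Fix arbitrary vectors $u_1,\dots,u_m\in\mathbb R^K$. We write $\partial_w$ for the derivative along a vector $w$.

**Definition 14.** For $J\subseteq[m]$ and a polynomial $P$ on $\mathbb R^K$, let

$$\|P\|_J^2=\mathop{\mathbb E}_{\xi\in\{\pm1\}^J}P\Big(\sum_{i\in J}\xi_iu_i\Big)^2.$$

Let $|w|_{J,t}$ be the least $\beta\ge 0$ such that $\|\partial_wP\|_J\le\beta\|P\|_J$ for all $P$ of degree at most $t$. If there is no such $\beta$, it is $\infty$.

**Observation 15.**

1. The quantity $|w|_{J,t}$ is subadditive and absolutely homogeneous in $w$, and $|w|_{J,0}=0$.
2. If $J\subseteq J'$, then $|w|_{J',t}\le|w|_{J,t}$.
3. If $|w|_{J,t}\le\beta$ and $\deg P\le t$, then $\|P(\cdot\pm w)-P\|_J\le(e^\beta-1)\|P\|_J$.

For the second item, condition on the signs outside $J$ and apply the definition to a translate of $P$. The third item follows from Taylor's formula.

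We will show that a small random $J$ makes $|u_j|_{J,d}$ small for most $j$, whatever the scales of the vectors. The next lemma raises the degree by one.

**Lemma 16.** Let $J,G\subseteq[m]$ be disjoint, let $t\ge1$, and suppose that $|u_i|_{J,t-1}\le1$ for all $i\in G$. Then for every $c\in\mathbb R^G$,

$$\Big|\sum_{i\in G}c_iu_i\Big|_{J\cup G,\,t}\le4\sqrt t\,\|c\|_2.$$

*Proof.* Put $H=J\cup G$. Fix $P$ of degree at most $t$ and $i\in G$, and let $Q=\partial_{u_i}P$. Then $\deg Q\le t-1$, and $|u_i|_{H\setminus i,\,t-1}\le1$ by Observation 15. Consider

$$\Delta_i:=\frac{P(\cdot+u_i)-P(\cdot-u_i)}2=Q+\sum_{j\ge1}\frac{\partial_{u_i}^{2j}Q}{(2j+1)!}.$$

The triangle inequality gives $\|\Delta_i\|_{H\setminus i}\ge(2-\sinh1)\|Q\|_{H\setminus i}$. Averaging over $\xi_i$ and using Observation 15(3) gives $\|Q\|_H\le e\|Q\|_{H\setminus i}$. Since $e/(2-\sinh1)<4$, we obtain

$$\|\partial_{u_i}P\|_H\le4\|\Delta_i\|_{H\setminus i}.$$

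The function $\xi\mapsto P(\sum_{j\in H}\xi_ju_j)$ has Fourier degree at most $t$, and $\|\Delta_i\|_{H\setminus i}^2$ is its Fourier weight on sets containing $i$. Hence $\sum_{i\in G}\|\Delta_i\|_{H\setminus i}^2\le t\|P\|_H^2$. The lemma follows by Cauchy–Schwarz. □

We combine this with the exchangeability argument used for leverage scores in [CLM+15].

**Lemma 17.** Let $d\ge1$, $0<\gamma\le1$ and $1\le r<m$. Let $R$ be a uniform $r$-subset of $[m]$, and let $j$ be uniform outside $R$. Then

$$\Pr\big[\,|u_j|_{R,d}>\gamma\,\big]\le\frac{17Kd^3}{\gamma^2r}.$$

*Proof.* Put $\tau=\gamma/(4\sqrt d)$. Call $i\in W\subseteq[m]$ *exceptional in $W$* if $u_i$ cannot be written as $\sum_{l\in W\setminus i}c_lu_l$ with $\|c\|_2\le\tau$.

We first bound the number of exceptional elements. Let $\Pi$ be the projection of $\mathbb R^W$ onto the orthogonal complement of the space of linear relations among $(u_l)_{l\in W}$. Then $\operatorname{tr}\Pi\le K$. The $i$-th column of $I-\Pi$ is a relation whose $i$-th entry and squared norm both equal $1-\Pi_{ii}$. If $\Pi_{ii}<1$, it expresses $u_i$ through the other vectors with $\|c\|_2^2=\Pi_{ii}/(1-\Pi_{ii})$. An exceptional $i$ therefore has $\Pi_{ii}>\tau^2/(1+\tau^2)$. So at most $K(1+\tau^{-2})\le17Kd/\gamma^2$ elements of $W$ are exceptional.

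Let $s=\lfloor r/d\rfloor$, and take uniformly random disjoint $s$-subsets $S_1,\dots,S_d$ of $R$. Put

$$R_t=S_1\cup\dots\cup S_t,\qquad Y_t=\{i\notin R_t:|u_i|_{R_t,t}\le\gamma\},$$

so that $Y_0=[m]$. Condition on $R_{t-1}$ and on the set $S_t\cup\{j\}$. This determines $W=(S_t\cup\{j\})\cap Y_{t-1}$, while $j$ remains uniform among $s+1$ elements.

If $j\in W$ is not exceptional, then Lemma 16 with $J=R_{t-1}$ and $G=W\setminus j$ shows that $j\in Y_t$. Hence

$$\Pr[j\in Y_{t-1}\setminus Y_t]\le\frac{17Kd}{\gamma^2(s+1)}.$$

Sum over $t\le d$, and use $s+1\ge r/d$ and $R_d\subseteq R$. □

### 6.2 A framework for quantum space lower bounds

Our hard functions are indexed by two sets $a,b$. They have the property when $a$ is a suitable subset of $b$, and they are far from it when each set sticks out of the other. Such gadgets are familiar from reductions from set disjointness [BBM12].

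**Definition 18.** Let $1\le r\le m/400$. Take disjoint blocks $B_1,\dots,B_m\subseteq\{0,1\}^n$ and, for each $b\subseteq[m]$, a set $C_b$ disjoint from all the blocks. Let $F_{a,b}$ be the indicator of $C_b\cup\bigcup_{i\in a}B_i$.

These data form an *$(r,\varepsilon)$-system* for $\mathcal P$ if, for at least $3/4$ of the $r$-subsets $R\subseteq[m]$, there is a family $\mathcal B_R$ of supersets of $R$ such that:

1. **The family is large.** It has at least $2^r$ members, and any two differ in at least $m/50$ elements.
2. **The blocks in $R$ are free.** $F_{b\setminus S,\,b}\in\mathcal P$ for all $b\in\mathcal B_R$ and $S\subseteq R$.
3. **Crossing sets are far.** If $b\in\mathcal B_R$ and both $|a\setminus b|$ and $|b\setminus a|$ are at least $m/800$, then $F_{a,b}$ is $\varepsilon$-far from $\mathcal P$.

**Theorem 19.** If $\mathcal P$ has an $(r,\varepsilon)$-system, then every weak $\varepsilon$-tester for $\mathcal P$ uses at least $\frac1{18}\log r-O(1)$ qubits.

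The proof needs a rounding lemma in the style of [BF81].

**Lemma 20.** Let $z_i\in\mathbb R^k$ for $i\in Y$. Suppose that $b\subseteq Y$ differs in at least $\Delta$ elements from every set $h_\theta=\{i:\langle\theta,z_i\rangle>0\}$. Then there is $a\subseteq Y$ with $|a\triangle b|\ge\Delta-k$ such that

$$\sum_{i\in a}z_i-\sum_{i\in b}z_i=\sum_{i\in Y}c_iz_i\qquad\text{for some }c\text{ with }\|c\|_1\le k.$$

*Proof.* Let $\sigma_i=1$ on $b$ and $\sigma_i=-1$ elsewhere. Maximize $\sum_iy_i$ over $y\in[0,1]^Y$ subject to $\sum_iy_i\sigma_iz_i=0$. By linear programming duality, the optimum is

$$\min_\theta\sum_i\max\{0,\,1-\sigma_i\langle\theta,z_i\rangle\}.$$

Each $i\in b\triangle h_\theta$ contributes at least one, so the optimum is at least $\Delta$. An optimal vertex has at most $k$ fractional coordinates. Obtain $a$ from $b$ by flipping the coordinates with $y_i=1$. Take $c_i=y_i\sigma_i$ on the fractional coordinates and $c_i=0$ elsewhere. □

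*Proof of Theorem 19.* Suppose that a weak tester has dimension $D$, where $r\ge CD^{18}$ for a large absolute constant $C$. Take $L$ and $P$ from Lemma 8, and put

$$K=D^4,\qquad d=D^2,\qquad\gamma=\frac1{4(K+1)},\qquad u_i=\tfrac12L\mathbf 1_{B_i}.$$

**Step 1: Choosing the free blocks.** The bound in Lemma 17 is $O(D^{18}/r)$, which is at most $1/1200$. By Markov's inequality, at least $2/3$ of the sets $R$ have at most $m/400$ indices $j\notin R$ with $|u_j|_{R,d}>\gamma$. Fix such an $R$ for which $\mathcal B_R$ exists. The set

$$Y=\{j\notin R:|u_j|_{R,d}\le\gamma\}$$

omits at most $m/200$ elements of $[m]$.

**Step 2: Choosing $b$.** Let $z_i=(u_i,1)\in\mathbb R^{K+1}$ for $i\in Y$. The sets $h_\theta$ have VC dimension at most $K+1$. The sets $b\cap Y$, for $b\in\mathcal B_R$, pairwise differ in at least $3m/200$ elements.

If each of them were within $m/200$ of some $h_\theta$, we would get $2^r$ sets $h_\theta$ that pairwise differ in at least $m/200$ elements. Fact 2 would give $2^r\le e(K+2)(400e)^{K+1}$, which is false. So fix $b\in\mathcal B_R$ such that $b\cap Y$ differs from every $h_\theta$ in at least $m/200$ elements.

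**Step 3: Choosing $a$.** Apply Lemma 20 on $Y$, and let $a$ agree with $b$ outside $Y$. In particular, $R\subseteq a$. The last coordinate of the $z_i$ shows that $|a|$ and $|b|$ differ by at most $K+1$. Hence

$$|a\setminus b|,\ |b\setminus a|\ \ge\ \frac m{400}-(K+1)\ \ge\ \frac m{800}.$$

The other coordinates show that $w:=LF_{a,b}-LF_{b,b}=2\sum_{i\in Y}c_iu_i$ with $\|c\|_1\le K+1$. Thus $|w|_{R,d}\le1/2$.

**Step 4: The contradiction.** Define $Q(y)=P\big(y+LF_{b,b}-\sum_{i\in R}u_i\big)$. For $\xi\in\{\pm1\}^R$, let $X=\sum_{i\in R}\xi_iu_i$ and $S=\{i:\xi_i=-1\}$. Conditions 2 and 3 give

$$Q(X)=P(LF_{b\setminus S,\,b})>0,\qquad Q(X+w)=P(LF_{a\setminus S,\,b})<0.$$

This holds for every $\xi$, so $\|Q(\cdot+w)-Q\|_R>\|Q\|_R$. Observation 15(3) bounds the left side by $(e^{1/2}-1)\|Q\|_R$, a contradiction. □

Two of our applications use the same families.

**Claim 21.** For large $m$ and $r=\lfloor m/400\rfloor$, every $r$-set $R$ has a family of supersets, each of size $\lfloor m/2\rfloor$, that satisfies condition 1.

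*Proof.* There are at least $2^{0.9m}$ such supersets, and a Hamming ball of radius $m/50$ has at most $2^{0.15m}$ points. Choose the members greedily. □

### 6.3 A space lower bound for monotonicity

**Theorem 22.** For some constant $\varepsilon>0$, every weak $\varepsilon$-tester for monotonicity uses $\Omega(\sqrt n)$ qubits.

*Proof.* Apply Fact 4 with $\nu=n-1$. At least $\beta_0M/2$ of the sets $U_i$ have density at least $\beta_0/(2M)$. Number these $U_1,\dots,U_m$. Let $U^+$ be the set of points satisfying at least two of the $M$ conjunctions. Put

$$B_i=\{0\}\times U_i,\qquad C_b=(\{0,1\}\times U^+)\cup\bigcup_{i\in b}(\{1\}\times U_i),$$

and take $r$ and the families from Claim 21.

The set $U^+$ is upward closed, and every point above a point of $U_i$ lies in $U_i\cup U^+$. So $F_{a,b}$ is monotone whenever $a\subseteq b$, which gives condition 2.

For $i\in a\setminus b$ and $z\in U_i$, the pair $(0,z),(1,z)$ violates monotonicity, and these pairs are disjoint. Condition 3 thus holds with $\varepsilon=\beta_0^2/6400$. Since $r=2^{\Omega(\sqrt n)}$, Theorem 19 completes the proof. □

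The same construction, with all singletons as the $U_i$ and with $U^+=\emptyset$, applies to the property of being nondecreasing in the first variable. That property needs $\Omega(n)$ qubits, although it is testable with $O(1)$ queries.

### 6.4 A space lower bound for $k$-juntas

We use address functions, as in the junta query lower bound of [ABRW16].

**Theorem 23.** For $k\le n/2$, every weak $(1/16000)$-tester for $k$-juntas uses $\Omega(\log k)$ qubits.

*Proof.* We may assume that $k$ is large. Let $\ell=\lceil\log(2k)\rceil$ and $m=2(k-\ell-1)$, so that $m\le2^\ell\le4m$. Use $\ell$ variables to encode an address $i\in[2^\ell]$, one variable $y$, and $m$ variables $z_1,\dots,z_m$. Any remaining variables are ignored.

Let $B_i$ be the set of inputs with address $i$, $y=0$ and $z_i=1$. Let $C_b$ be the set of inputs with an address $i\in b$, $y=1$ and $z_i=1$. Take $r$ and the families from Claim 21, so that $|b|=k-\ell-1$. If $a\subseteq b$, then $F_{a,b}$ is a $k$-junta.

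If $|a\setminus b|\ge m/800$, then $|a\cup b|\ge k+m/1000$. Any $k$-junta therefore ignores $z_i$ for at least $m/1000$ indices $i\in a\cup b$. For each of these, $F_{a,b}=z_i$ on a subcube of density $2^{-\ell-1}$, and the junta errs on half of that subcube. The subcubes are disjoint, so the distance is at least $(m/1000)2^{-\ell-2}\ge1/16000$. Apply Theorem 19 with $r=\Omega(k)$. □

### 6.5 A space lower bound for LTFs

**Theorem 24.** Every weak $(1/1600)$-tester for LTFs uses $\Omega(\log n)$ qubits.

*Proof.* Write inputs as $(y,x)\in\{0,1\}\times\{\pm1\}^\nu$ with $\nu=n-1$, and identify $[m]$ with $\{\pm1\}^\nu$. Let $B_x=\{(0,x)\}$, $C_b=\{1\}\times b$ and $r=\lfloor\nu/100\rfloor$. Every LTF is either nondecreasing or nonincreasing in $y$, which gives condition 3 with $\varepsilon=1/1600$.

A subspace of dimension at most $r$ contains at most $2^r$ points of the cube. So $r$ random points are linearly independent with probability $1-o(1)$. By Fact 3, a $1-o(1)$ fraction of the $r$-sets $R$ are independent and span no cube points except $\pm R$. Fix such an $R$.

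For a uniform unit vector $g\in R^\perp$, let

$$b_g=\{x:\langle g,x\rangle>0\}\cup R.$$

Almost surely, $\langle g,x\rangle$ vanishes on the cube only at $\pm R$.

**Condition 2.** Given $S\subseteq R$, take a linear form $h$ that equals $1$ on $S$ and $3$ on $R\setminus S$. For small $\eta>0$,

$$F_{b_g\setminus S,\,b_g}(y,x)=\mathbf 1\big[\langle g,x\rangle+\eta(h(x)+2y-2)\ge0\big].$$

Indeed, the perturbation matters only on $\pm R$. It is negative on $-R$, and on $R$ it is negative exactly when $y=0$ and $x\in S$.

**Condition 1.** Let $\varphi_g$ be the $\pm1$-valued indicator of $b_g$, and let $c_g=\mathbb E_x[\varphi_g(x)x]$. Parseval's identity gives $\|c_g\|\le1$. Khintchine's inequality gives $\langle g,c_g\rangle=\mathbb E_x|\langle g,x\rangle|\ge1/\sqrt3$.

For independent $g,g'$, the spherical cap bound gives $\Pr[\langle g,c_{g'}\rangle\ge1/4]\le e^{-(\nu-r)/32}$. Since $4^re^{-(\nu-r)/32}<1$, there are $2^r$ vectors such that this event fails for every ordered pair. For any two of them, Cauchy–Schwarz gives

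$$0.32\le\mathbb E_x\big[(\varphi_g(x)-\varphi_{g'}(x))\langle g,x\rangle\big]\le2\sqrt{\Pr_x[\varphi_g(x)\ne\varphi_{g'}(x)]}.$$

Hence $|b_g\triangle b_{g'}|\ge m/50$. Theorem 19 applies with $r=\Omega(n)$. □

### 6.6 A query lower bound for linearity in small space

**Theorem 25.** For large $n$, if a tester with at most $n/1000$ qubits $(1/3)$-tests linearity with $T$ queries, then $T>2^{2^{n/200}}$.

A tester that stops after $T$ steps is insensitive to changes in its channel much smaller than $1/T$. The following lemma exploits this.

**Lemma 26.** Let $n$ be large and $s=\lfloor N^{0.01}\rfloor$. Let $(u_x)_{x\in\{0,1\}^n}$ be elements of an abelian group with at most $2^s$ distinct subset sums. Then there are a linear $f$ and a function $g$, $(1/3)$-far from linear, such that $\sum_xf(x)u_x=\sum_xg(x)u_x$.

*Proof of Theorem 25.* Suppose otherwise. We may take $T=2^{N^{0.005}}$, and we have $D^4\le N^{0.004}$. Let $Q=\lceil10TND^3\rceil$, and obtain $u_x\in\mathbb Z^{D^4}$ by rounding the entries of $Q(\Phi_{x,1}-\Phi_{x,0})$. Each entry of $\Phi_{x,b}$ has magnitude at most $\sqrt D$, so the number of subset sums is $2^{O(N^{0.009})}\le2^s$.

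Take $f,g$ from Lemma 26. The entries of $\Phi_f-\Phi_g$ have magnitude at most $N/Q$. Hence $\|(\Phi_f-\Phi_g)\rho\|_1\le D^3N/Q\le1/(10T)$ for every state $\rho$. Telescoping gives $|p_t(f)-p_t(g)|\le t/(10T)$. The two acceptance probabilities in Definition 7 therefore differ by at most $0.1$, a contradiction. □

*Proof of Lemma 26.* We choose $g$ mostly at random, and we reserve a few points to correct its sum exactly.

**Step 1: A core with many representations.** Say that $Y$ *spans* $x$ if $u_x=\sum_{y\in Y'}\pm u_y$ for some $Y'\subseteq Y$ of size at most $s$. Among any $s+1$ points, two subsets have the same sum. So in any list of $s+1$ points, some point is spanned by the later ones.

Start with $C=\{0,1\}^n$. While there are $Y\subseteq C$ of size at most $N^{0.8}$ and $x\in Y$ not spanned by $C\setminus Y$, delete $Y$. No chosen $x$ is spanned by the later ones, so there are at most $s$ rounds. At the end $|C|\ge N-N^{0.81}$, and $C\setminus Y$ spans every $x\in C$ whenever $|Y|\le N^{0.8}-1$.

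Let $B\subseteq C$ be a maximal set with distinct subset sums. Then $|B|\le s$, and for each $x\in C$ we can fix $e_x\in\{0,\pm1\}^B$ with $u_x=\sum_{j\in B}e_x(j)u_j$.

**Step 2: Removing outliers** (as in [DV04]). Write $\Gamma_Y=I+\sum_{x\in Y}e_xe_x^{\mathsf T}$ and $\theta=N^{-0.7}$. Starting from $C'=C$, repeatedly delete a point with $e_x^{\mathsf T}\Gamma_{C'}^{-1}e_x>\theta$. Each deletion multiplies $\det\Gamma_{C'}$ by less than $1-\theta$. This determinant always lies in $[1,(1+N)^s]$, so only $O(N^{0.72})$ points are deleted.

**Step 3: Reserving points.** Let $h=\lceil N^{0.6}\rceil$. For each $j\in B$, choose $2h$ subsets of $C'$, each of size at most $s$ and with a signed sum equal to $u_j$. Their union $Z$ has size at most $2hs^2=O(N^{0.62})$, so Step 1 lets us choose them all disjoint, one at a time.

Each chosen set has a *low* labeling, the indicator of its minus signs, and a *high* labeling, the indicator of its plus signs. Switching from low to high adds $u_j$ to the sum. Define $g$ on $Z$ by labeling $h$ sets low and $h$ sets high for each $j$. By switching sets, we can later add $\sum_jc_ju_j$ for any integer vector $c$ with $\|c\|_\infty\le h$.

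**Step 4: Choosing $f$.** Put $W=C'\setminus Z$, $\Gamma=\Gamma_W$ and $\|y\|_*^2=y^{\mathsf T}\Gamma^{-1}y$. Step 2 gives $\Gamma\succeq(1-\theta|Z|)\Gamma_{C'}\succeq\Gamma_{C'}/2$. So $\|e_x\|_*^2\le2\theta$ for all $x\in C'$.

For a uniformly random linear $f$, orthogonality of characters gives

$$\mathbb E\,\Big\|\sum_{x\in W}(-1)^{f(x)}e_x\Big\|_*^2=\sum_{x\in W}\|e_x\|_*^2=\operatorname{tr}(I-\Gamma^{-1})\le s.$$

We can therefore fix a linear $f$ such that the vector

$$\tau=\sum_{x\in W}\big(f(x)-\tfrac12\big)e_x+\sum_{x\in Z}(f(x)-g(x))e_x$$

satisfies $\|\tau\|_*\le\sqrt s+|Z|\sqrt{2\theta}=O(N^{0.27})$.

**Step 5: Completing $g$.** Set $g=f$ outside $C'$. Independently for each $x\in W$, set $g(x)=1$ with probability

$$\tfrac12+e_x^{\mathsf T}\Gamma^{-1}\tau=\tfrac12\pm O(N^{-0.08}).$$

The integer vector $c=\sum_{x\in C'}(f(x)-g(x))e_x$ has expectation $\tau-(\Gamma-I)\Gamma^{-1}\tau=\Gamma^{-1}\tau$. Since $\Gamma\succeq I$, this expectation has Euclidean norm at most $\|\tau\|_*$. By Hoeffding's inequality, $\|c\|_\infty\le h$ with probability $1-o(1)$.

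We also have $|W|=(1-o(1))N$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the function $g$ disagrees with every linear function on at least $N/3$ points of $W$.

Fix an outcome with both properties. Then $\sum_x(f(x)-g(x))u_x=\sum_jc_ju_j$. Step 3 cancels this difference without changing $g$ on $W$. □
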